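\documentclass[11pt,reqno]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbf E}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}

\begin{document}

\title{Kerov's diagrams of Ginibre matrices and white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerov's diagram of a symmetric matrix is the one-dimensional Coulomb potential of its eigenvalues minus that of the eigenvalues of its corner. We study the planar version of this function for $N\times N$ complex Ginibre matrices. Its fluctuations have order $\sqrt{\log N/N}$, in contrast with the order $N^{-1/2}$ for Wigner matrices, and converge to white noise on the unit disc with intensity $\frac\pi2(1-|z|^2)$. Any fixed number of consecutive corners give independent noises. For smooth test functions, on the global scale and on every bulk scale $r\gg N^{-1/2}$, we prove a central limit theorem in total variation with error $O((\log Nr^2)^{-1/2})$.
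\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_N$ be the eigenvalues of a real symmetric matrix, and let $y_1,\dots,y_{N-1}$ be the eigenvalues of its top left corner. Kerov \cite{Ker} encodes such interlacing sequences by the \emph{rectangular Young diagram}
\begin{equation}\label{kerov}
w(x)=\sum_{i=1}^N|x-x_i|-\sum_{j=1}^{N-1}|x-y_j|.
\end{equation}
Bufetov \cite{Buf} proved that for Wigner matrices the rescaled diagram converges to the Vershik--Kerov--Logan--Shepp curve. Erd\H os and Schr\"oder \cite{ES} found its fluctuations, which have order $N^{-1/2}$.

If the matrix is not symmetric, its eigenvalues fill a planar domain and there is no interlacing. Formula \eqref{kerov} still has a natural analogue, in which the Coulomb kernel $|x|$ of the line is replaced by the Coulomb kernel $\log|z|$ of the plane.

Let $\{Z_{ij}\}$ be independent standard complex Gaussian variables, $\E|Z_{ij}|^2=1$. For $n\le N$ put
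\[
X_n=N^{-1/2}(Z_{ij})_{i,j=1}^n .
\]
Thus $X_N$ is a \emph{complex Ginibre matrix} and the $X_n$ are its corners. Denote the eigenvalues of $X_n$ by $\lambda_1^n,\dots,\lambda_n^n$. We call
\[
w_n(z)=\sum_{i=1}^n\log|z-\lambda_i^n|-\sum_{j=1}^{n-1}\log|z-\lambda_j^{n-1}|
\]
the \emph{planar Kerov diagram} of $X_n$. It is singular at every eigenvalue, so we regard it as a generalized function. We write $\D$ for the open unit disc, $dz$ for area measure, and $\log^+=\max(\log,0)$.

\begin{theorem}\label{th1}
Fix $k\ge1$. As $N\to\infty$, the random generalized functions
\[
\sqrt{\frac N{\log N}}\,\bigl(w_{N-j}(z)-\log^+|z|\bigr),\qquad j=0,\dots,k-1,
\]
converge jointly, in the sense of finite-dimensional distributions on real test functions $\varphi\in C_c^\infty(\C)$, to independent copies of the centered Gaussian field $\xi$ with
\[
\E\,\xi(\varphi)^2=\frac\pi2\int_\D(1-|z|^2)\,\varphi(z)^2\,dz .
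\]
\end{theorem}

The study of fluctuations of diagrams began with Kerov's central limit theorem for the Plancherel measure (see \cite{IO}). Besides \cite{ES}, Hermitian counterparts were obtained by Sodin \cite{Sod} and by Gorin and Zhang \cite{GZ}. For a single Ginibre matrix, linear statistics of eigenvalues have Gaussian fluctuations of order one \cite{RV}, and the same is true for general i.i.d.\ entries \cite{CES}. The work closest to ours is that of Cipolloni, Erd\H os and Kolupaiev \cite{CEK}, who found the joint Gaussian limit of these order-one fluctuations for corners of i.i.d.\ matrices; see \cite{BCH} for a dynamical analogue. In that normalization two consecutive corners have the same limit. Theorem \ref{th1} describes their difference, which is smaller by almost $N^{1/2}$. To our knowledge neither the order nor the law of this difference was known.

We deduce Theorem \ref{th1} from a quantitative statement, which also covers all scales above the distance between neighbouring eigenvalues. Put
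\[
D_n(f)=\sum_{i=1}^nf(\lambda_i^n)-\sum_{j=1}^{n-1}f(\lambda_j^{n-1}).
\]
For a fixed real $f\in C_c^\infty(\C)$ let $f_N(z)=f((z-z_0)/r)$. We consider two regimes:

\smallskip
\emph{global}: $z_0=0$ and $r=1$;

\emph{local}: $z_0\in\D$ is fixed, $r=r(N)\to0$, and $Nr^2\to\infty$.

\smallskip\noindent
In both regimes set
\[
L=\log(Nr^2),\qquad \sigma_N^2(f)=\frac{L}{8\pi N}\int_\D(1-|z|^2)\,(\Delta f_N)^2\,dz .
\]
We call $f$ \emph{nondegenerate} if $\Delta f\not\equiv0$ on $\D$ in the global regime, and if $f\not\equiv0$ in the local regime. For such $f$ the quantity $\sigma_N^2(f)$ has order $L/(Nr^2)$.

\begin{theorem}\label{th2}
Fix $k\ge1$ and one of the two regimes. The following holds for $N-k<n\le N$ as $N\to\infty$.

a) For every real $f\in C_c^\infty(\C)$,
\[
\Var D_n(f_N)=\sigma_N^2(f)+O\Bigl(\frac{\sqrt L}{Nr^2}\Bigr).
\]

b) If $f$ is nondegenerate, then the law of
\[
\widetilde D_n(f)=\frac1{\sigma_N(f)}\Bigl(D_n(f_N)-\frac1{2\pi}\int_0^{2\pi}f_N(e^{i\theta})\,d\theta\Bigr)
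\]
is within $O(L^{-1/2})$ of the standard normal law in total variation.

c) If $f^0,\dots,f^{k-1}$ are nondegenerate, then the variables $\widetilde D_{N-j}(f^j)$, $0\le j<k$, converge jointly to independent standard normal variables.
\end{theorem}

\begin{remark}
Harmonic functions do not see the leading fluctuations. For example, if $f(z)=\re z$ near the spectrum, then $D_N(f)=N^{-1/2}\re Z_{NN}$. Thus the traces of powers, on which the proof in \cite{Buf} is based, do not detect the white noise.
\end{remark}

\begin{remark}
Both theorems concern complex Gaussian entries and a fixed number of corners. We expect the same limit for general complex i.i.d.\ entries with $\E Z_{11}^2=0$ and enough moments, but we do not prove this.
\end{remark}

The proof combines Ward identities, as in \cite{AHM}, with Stein's method, which was applied to log-gases in \cite{LLW}. We use two Ward identities, one for $X_n$ and one for $X_{n-1}$. Their contributions of order one cancel, and it remains to find how one spectrum responds when the other is displaced. In Schur coordinates the resolvent is a sum over paths, and the response is governed by the number of vertices of a path. This number is concentrated and of logarithmic order, which explains the factor $L$.

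Section 2 collects estimates for Ginibre eigenvalues. Section 3 treats the sum over paths. Both theorems are proved in Section 4, and Section 5 relates the intensity of the noise to the circular law.

\section{Ginibre eigenvalues}

From now on $N$ is large, $N-n$ is nonnegative and bounded, and finitely many test functions are fixed. Constants $c,C$ may depend on these data and on $z_0$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Let $B$ be a disc with center $z_0$ and radius $Cr$ containing the supports of all the functions $f_N$. In the global regime we also require that $B\supset\{|z|\le2\}$. The concentric disc of twice the radius is denoted by $2B$. In the local regime it lies in a fixed compact subset of $\D$. Put
\[
\ell(z)=1+\bigl|\log\bigl||z|-1\bigr|\bigr|,\qquad\text{so that}\qquad\int_{2B}\ell(z)^2dz\le Cr^2 .
\]

We use the following classical facts (see \cite[Chapter 6]{HKPV}). One can realize $X_n$ as
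\begin{equation}\label{schur}
X_n=UTU^*,\qquad T=\diag(\lambda_1,\dots,\lambda_n)+N^{-1/2}\Gamma,
\end{equation}
with independent $U$, $\lambda$, $\Gamma$. Here $U$ is Haar unitary, $\Gamma$ is strictly upper triangular with independent standard complex Gaussian entries, and $\lambda$ has density proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|^2\,e^{-N\sum|\lambda_i|^2}.
\]
The points $\lambda_i$ form a determinantal process. Its kernel is the orthogonal projection $\mathcal P$ onto the span of $z^je^{-N|z|^2/2}$, $0\le j<n$, and its intensity is
\[
\rho(z)=\frac N\pi e^{-N|z|^2}\sum_{j<n}\frac{(N|z|^2)^j}{j!}.
\]
Correlation functions are Gram determinants, so they are bounded by those for $n=\infty$. In particular
\begin{equation}\label{corr}
\rho\le N/\pi,\qquad\rho_2(x,y)\le N^3|x-y|^2,\qquad\rho_3\le N^3 .
\end{equation}
Chernoff's bound for the Poisson distribution gives
\begin{equation}\label{edge}
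\varepsilon(y):=\Bigl|\rho(y)-\frac N\pi\mathbf 1_\D(y)\Bigr|\le CNe^{-cN(|y|-1)^2}.
\end{equation}
Integrating in polar coordinates, we find that $\int_B\varepsilon\le Cr\sqrt N$ and that, for $x\in2B$,
\begin{equation}\label{edge2}
\int\frac{\varepsilon(y)\,dy}{|x-y|}\le C\sqrt N\ell(x),\quad
\int\frac{\varepsilon(y)\,dy}{|x-y|+N^{-1/2}}\le C\sqrt N\log N,\quad
\int\frac{\varepsilon(y)\,dy}{1+N|x-y|^2}\le C .
\end{equation}

\begin{lemma}\label{laplace}
If $\phi\ge-1$ and $\int|\phi|\rho<\infty$, then
\begin{equation}\label{prod}
\E\prod_i(1+\phi(\lambda_i))\le\exp\int\phi\rho .
\end{equation}
If $\phi$ is bounded and complex valued, then for every $p<\infty$
\begin{equation}\label{conc}
\Bigl\|\sum_i\phi(\lambda_i)-\int\phi\rho\Bigr\|_p\le C_p\Bigl(\sup|\phi|+\Bigl(\int|\phi|^2\rho\Bigr)^{1/2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side of \eqref{prod} is the determinant of the nonnegative operator $I+\mathcal P\phi\mathcal P$ on the range of $\mathcal P$. It is therefore at most $\exp\tr(\mathcal P\phi\mathcal P)$. For \eqref{conc} we may assume that $\phi$ is real. Apply \eqref{prod} to $e^{\pm\phi/V}-1$, where $V$ is the expression in the outer brackets.
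\end{proof}

To our recollection, the next inequality appears in a recent preprint of Chafa\"\i. We do not claim it as new, and include its short proof.

\begin{lemma}\label{poincare}
Let $\mathcal V=\prod_{i<j}(\lambda_i-\lambda_j)$. Let $\Phi(\lambda)$ be real and symmetric, and suppose that $\mathcal V\Phi$ is locally Lipschitz with gradient of polynomial growth. Then
\[
\Var\Phi\le\frac1{2N}\,\E\sum_i|\nabla_i\Phi|^2 .
\]
\end{lemma}

\begin{proof}
Assume that $\E\Phi=0$. In $L^2(\C^n,e^{-N|\lambda|^2})$ the operator $\sum\bar\partial_i^*\bar\partial_i$ has spectrum $\{0,N,2N,\dots\}$, and its kernel consists of the entire functions. The projection of $\mathcal V\Phi$ onto this kernel is antisymmetric, so it equals $\mathcal VH$ with $H$ entire. Hence
\[
\E|\Phi-H|^2\le\frac1N\E\sum_i|\bar\partial_i\Phi|^2=\frac1{4N}\E\sum_i|\nabla_i\Phi|^2 .
\]
Since $\Phi-H$ is orthogonal to $1$ and to $H$, we have $\E H=0$ and $\E\Phi\bar H=\E\Phi H=\E|H|^2$. Averaging over the rotations $\lambda\mapsto e^{i\theta}\lambda$ shows that $H(0)=\E H=0$ and $\E H^2=H(0)^2=0$. Thus $H$ and $\bar H$ are orthogonal, and Bessel's inequality gives $2\E|H|^2\le\E\Phi^2$. Therefore $\E|\Phi-H|^2\ge\frac12\E\Phi^2$.
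\end{proof}

Given a smooth function $h:\C\to\C$, we denote by
\[
\delta=\sum_i\bigl(h(\lambda_i)\partial_{\lambda_i}+\overline{h(\lambda_i)}\,\bar\partial_{\lambda_i}\bigr)
\]
the derivative along the displacement of all eigenvalues by $h$. The point of the next lemma is that its error has no logarithmic loss.

\begin{lemma}\label{ward}
For every test function $f$ there is a smooth $h$, supported in $B$ and independent of $n$, such that
\begin{equation}\label{hbounds}
|\nabla^jh|\le C_jr^{-1-j},\qquad \partial h=\tfrac14\Delta f_N\ \text{ on }\D,
\end{equation}
and the following holds. Let $\Phi$ be a real function of $\lambda$ and of Gaussian or bounded variables independent of $\lambda$. If $\Phi$ is $C^1$ in $\lambda$, and $\Phi$ and $\nabla_\lambda\Phi$ have polynomial growth, then
\begin{equation}\label{wardeq}
\Bigl|\Cov\Bigl(\sum_if_N(\lambda_i),\Phi\Bigr)-\frac1{2N}\E\,\delta\Phi\Bigr|\le C\Bigl(\frac{\Var\Phi}{Nr^2}\Bigr)^{1/2}.
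\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of $h$.} As in \cite{AHM}, we take a smooth $u$ supported in $B$ such that $\re u=f_N$ and the restriction of $u$ to the unit circle extends to a bounded holomorphic function $u_e$ in $\{|z|>1\}$. In the local regime take $u=f_N$ and $u_e=0$. In the global regime write $f=f_0+H+\bar H$ on the circle, where $f_0$ is constant and $H$ is holomorphic in $\D$ and smooth up to the boundary. Put $u=f-H+\bar H$ on $\overline\D$, and extend its imaginary part smoothly. In both regimes $h=\bar\partial u$ satisfies \eqref{hbounds}.

Define
\begin{equation}\label{omega}
\omega(x,y)=\frac{h(x)-h(y)}{x-y},\qquad
e(x)=u(x)-u_e(\infty)-\bar xh(x)+\frac1\pi\int_\D\omega(x,y)\,dy .
\end{equation}
The integral $\frac1\pi\int_\D\frac{dy}{x-y}$ equals $\bar x$ in $\D$ and $1/x$ outside. By Liouville's theorem, $\frac1\pi\int_\D\frac{h(y)dy}{x-y}$ equals $u-u_e(\infty)$ in $\D$ and $u_e-u_e(\infty)$ outside. Hence $e=0$ in $\D$, while $e=u-u_e-(\bar x-1/x)h$ outside. The latter function and its $\bar\partial$-derivative vanish on the circle, so its whole gradient vanishes there. Thus $|\nabla e(x)|\le C(|x|-1)_+$. In the local regime $e\equiv0$.

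\emph{The Ward identity.} Integration by parts gives $\E\,\delta\Phi=-2\E[\Phi\re W]$, where
\[
W=\sum_i\partial h(\lambda_i)-N\sum_i\bar\lambda_ih(\lambda_i)+\sum_{i<j}\omega(\lambda_i,\lambda_j).
\]
In particular $\E\re W=0$. The difference in \eqref{wardeq} is therefore $\Cov(\re\Xi,\Phi)$, where $\Xi=\sum u(\lambda_i)+W/N$. It suffices to prove that $\Var\re\Xi\le C/(Nr^2)$.

Let $q(x,y)=\nabla_x\omega(x,y)$. Then
\[
\nabla_i\Xi=\nabla e(\lambda_i)+\frac{\nabla\partial h(\lambda_i)+J_i}N,\qquad
J_i=\sum_{j\ne i}q(\lambda_i,\lambda_j)-\frac N\pi\int_\D q(\lambda_i,y)\,dy .
\]
We apply Lemma \ref{poincare}. By \eqref{edge} the term $\nabla e$ contributes $O(N^{-3/2})$ to the variance, and by \eqref{hbounds} the term $\nabla\partial h$ contributes $O((Nr^2)^{-2})$. It remains to show that
\begin{equation}\label{Jbound}
\E\sum_i|J_i|^2\le CN^2r^{-2}.
\end{equation}

\emph{Proof of \eqref{Jbound}.} We have $|q|\le Cr^{-2}|x-y|^{-1}$ and $|\nabla_yq|\le Cr^{-2}|x-y|^{-2}$. For $x\in2B$ use a smooth cutoff to write $q=q'+q''$, where $q'$ vanishes for $|x-y|\ge2N^{-1/2}$ and $q''$ vanishes for $|x-y|\le N^{-1/2}$. For $x\notin2B$ put $q'=0$ and $q''=q$. By \eqref{corr}, the contribution of $q'$ to \eqref{Jbound} is at most
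\[
C\iint|q'|^2\rho_2+CN^3\int_{2B}\Bigl(\int|q'(x,y)|\,dy\Bigr)^2dx\le CN^2r^{-2}.
\]

Given a point at $x$, the other points form a determinantal process whose kernel is $\mathcal P$ minus a rank one projection \cite{ST}. For a projection kernel $\mathcal P$, a real linear statistic $\sum\phi(\lambda_j)$ has mean $\tr\phi\mathcal P$ and variance $\frac12\|[\phi,\mathcal P]\|_{HS}^2$. So the conditioning changes its mean and its standard deviation by at most $C\sup|\phi|$. Without conditioning, its variance is at most $C\int|\nabla\phi|^2$ by Lemma \ref{poincare}. Hence $q''$ contributes at most
\[
C\int\rho(x)\Bigl[\int|\nabla_yq''|^2dy+\sup_y|q''|^2+\Bigl(\int|q''|\,\varepsilon(y)\,dy\Bigr)^2\Bigr]dx .
\]
For $x\in2B$ the square bracket is at most $CNr^{-4}\ell(x)^2$, by \eqref{edge2}. For $x\notin2B$ the function $q(x,\cdot)$ is supported in $B$ and $|q|+r|\nabla_yq|\le Cr^{-1}|x-z_0|^{-2}$. The bracket is then at most $CN|x-z_0|^{-4}$. Each of the two regions contributes $O(N^2r^{-2})$.
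\end{proof}

\section{Resolvents of triangular matrices}

Put
\[
F_n(z)=\frac{\det(X_n-z)}{\det(X_{n-1}-z)},\qquad G_n(z)=\frac1{F_n(z)}=\bigl((X_n-z)^{-1}\bigr)_{nn},
\]
so that $w_n=\log|F_n|$. Fix $z\in B$. In the coordinates \eqref{schur} define
\[
a_i=\frac1{\sqrt N(\lambda_i-z)},\qquad s_i=|a_i|^2,\qquad\Pi=\prod_i(1+s_i),\qquad M=\bigl(\diag(a)^{-1}+\Gamma\bigr)^{-1}.
\]
Then $(T-z)^{-1}=\sqrt NM$, and $M$ is a sum over increasing paths:
\begin{equation}\label{paths}
M_{ij}=\sum_{i=i_1<\dots<i_p=j}(-1)^{p-1}a_{i_1}\Gamma_{i_1i_2}a_{i_2}\cdots\Gamma_{i_{p-1}i_p}a_{i_p}.
\end{equation}
Let $b,c\in\C^n$ and $d\in\C$ be standard complex Gaussian, independent of each other and of $T$. Set
\[
P=d-c^tMb,\qquad Q=b^*Mb-\sum_ia_i,\qquad K=1+|Mb|^2 .
\]
If $b,c,d$ are the last column, row and diagonal entry of $\sqrt NX_{n+1}$ in the Schur basis of $X_n$, then the Schur complement formula reads
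\begin{equation}\label{up}
F_{n+1}(z)=-z+P/\sqrt N .
\end{equation}
On the other hand, let $g$ be a standard Gaussian vector whose direction is $U^*e_n$, where $e_n$ is the last coordinate vector, and whose length is independent of everything else. Then $g$ is independent of $T$, and
\begin{equation}\label{down}
G_n(z)=\sqrt N\,|g|^{-2}\,g^*Mg,\qquad \bigl\|N|g|^{-2}-1\bigr\|_p\le C_pN^{-1/2}.
\end{equation}
Thus $G_n$ is expressed through $Q$ with $b=g$.

We write $\E_\lambda$ and $\|\cdot\|_{p,\lambda}$ for expectations and norms conditional on $\lambda$. Different paths in \eqref{paths} give orthogonal terms, so
\begin{equation}\label{cov}
\E_\lambda P(z)\overline{P(z')}=1+\E_\lambda Q(z)\overline{Q(z')}=\prod_i\bigl(1+a_i(z)\overline{a_i(z')}\bigr).
\end{equation}
The vector $x=Mb$ is computed by back substitution:
\[
x_i=a_i\xi_i,\qquad \xi_i=b_i-\sum_{j>i}\Gamma_{ij}x_j .
\]
Put $K_i=1+\sum_{j\ge i}|x_j|^2$. Given $\lambda$ and the rows of $(\Gamma,b)$ below the $i$th, the variable $\xi_i$ is centered complex Gaussian with variance $K_{i+1}$. Therefore
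\begin{equation}\label{Kprod}
K_i=K_{i+1}(1+s_i|\zeta_i|^2),\qquad K=\prod_i(1+s_i|\zeta_i|^2),
\end{equation}
where, given $\lambda$, the $\zeta_i$ are independent standard complex Gaussians. These formulas hold for arbitrary numbers $a_i$. Products of the types \eqref{cov} and \eqref{Kprod} were found in the study of eigenvector overlaps by Chalker and Mehlig \cite{CM} and by Bourgade and Dubach \cite{BD}.

When applying Lemma \ref{laplace} we use the following observation. The image of $\rho(y)dy$ under $y\mapsto\tau=N|y-z|^2$ has density at most $1$ and mass at most $N$, and $s_i$ is the value of $1/\tau$ at $\lambda_i$. For instance, $(1+s)^\alpha-1\le\min(\alpha s,s^\alpha)$ gives
\begin{equation}\label{Pimom}
\E\,\Pi^\alpha\le C_\alpha N^\alpha,\qquad0<\alpha<1 .
\end{equation}
Let $A=\sum_{i:s_i\le1}a_i$. From \eqref{conc} and \eqref{edge2} we get, for every $p<\infty$,
\begin{equation}\label{Abound}
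\Bigl\|\frac1{\sqrt N}\sum_{s_i\le1}|a_i|\Bigr\|_p\le C_p,\qquad
\Bigl\|\frac A{\sqrt N}+\bar z\Bigr\|_p\le C_p\frac{\log N}{\sqrt N}\quad\text{if }z\in\D .
\end{equation}
Also $\E\sum_{s_i>1}|a_i|\le2$.

\begin{lemma}\label{lln}
For $1\le p<2$ and $z\in B$,
\begin{equation}\label{moments}
\|F_n(z)\|_p+\|G_n(z)\|_p+\bigl\|\sqrt{K/N}\bigr\|_p\le C_p .
\end{equation}
If $\chi$ is a deterministic measurable function with $|\chi|\le\mathbf 1_{B\cap\D}$, then
\begin{equation}\label{weak}
\E\Bigl|\int\chi(z)(F_n(z)+z)\,dz\Bigr|+\E\Bigl|\int\chi(z)(G_n(z)+\bar z)\,dz\Bigr|\le Cr^2L^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The conditional means of $|P|^2$, $|Q|^2$ and $K$ are at most $\Pi$. Moreover, by Jensen's inequality,
\[
\E\Bigl(N^{-1/2}\sum|a_i|\Bigr)^p\le N^{-1}\E\sum|\lambda_i-z|^{-p}\le C_p .
\]
Now \eqref{moments} follows from \eqref{Pimom}, \eqref{up} (with $n-1$ in place of $n$), \eqref{down} and H\"older's inequality.

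By \eqref{up}, \eqref{down} and \eqref{Abound}, it is enough to prove \eqref{weak} for the integrals of $\chi P/\sqrt N$ and $\chi Q/\sqrt N$. The two cases are identical, and we treat the first. Let $\mathcal A_z$ be the event $\{\Pi(z)\le Ne^L\}$, which depends only on $\lambda$. By \eqref{Pimom} with $\alpha=3/4$,
\[
N^{-1/2}\,\E\,|P(z)|\mathbf 1_{\mathcal A_z^c}\le Ce^{-L/4}.
\]
On $\mathcal A_z\cap\mathcal A_{z'}$ the conditional covariance of $P(z)$ and $P(z')$ is at most $Ne^L$ in modulus. By \eqref{cov} and \eqref{prod}, its expected modulus is also at most
\[
\exp\int\frac{\rho(y)\,dy}{N|y-z||y-z'|}\le\exp\Bigl(2\log\frac1{|z-z'|}+C\Bigr).
\]
Consequently
\[
\E\Bigl|\int\chi\,\mathbf 1_{\mathcal A_z}\frac{P(z)}{\sqrt N}\,dz\Bigr|^2\le\iint_{B\times B}\min\Bigl(e^L,\frac C{N|z-z'|^2}\Bigr)dz\,dz'\le Cr^4Le^{-L}.
\]
These two estimates imply \eqref{weak}.
\end{proof}

Let $h$ be the function of Lemma \ref{ward}, and let $\omega$ be given by \eqref{omega}. Put
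\[
\omega_i=\omega(\lambda_i,z),\qquad t_i=\frac{s_i}{1+s_i},\qquad m=\sum_i\omega_it_i,\qquad
\partial_\omega=\sum_i\omega_ia_i\frac{\partial}{\partial a_i}.
\]
The operator $\partial_\omega$ multiplies each path by the sum of the $\omega_i$ over its vertices. If paths are sampled with probability proportional to their variances, then each vertex $i$ is used independently with probability $t_i$. The next two lemmas compute $m$ and show that $\partial_\omega$ acts approximately as multiplication by $m$. Note that, by \eqref{hbounds},
\begin{equation}\label{omegabound}
|\omega(y,z)|\le Cr^{-2}\min\bigl(1,r/|y-z|\bigr).
\end{equation}

\begin{lemma}\label{mean}
For $p<\infty$ and $z\in B$,
\[
\Bigl\|m-\frac L4\Delta f_N(z)\mathbf 1_\D(z)\Bigr\|_p\le C_pr^{-2}\ell(z).
\]
\end{lemma}

\begin{proof}
By \eqref{conc} and the last bound in \eqref{edge2}, $m$ differs by $O(r^{-2})$ in $L^p$ from
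\[
\frac N\pi\int_\D\frac{\omega(y,z)\,dy}{1+N|y-z|^2}.
\]
Let $r'=\min(r,||z|-1|)$. By \eqref{omegabound}, the region $|y-z|>r'$ contributes $O(r^{-2}\ell(z))$. If $z\notin\D$, nothing else remains. If $z\in\D$, then on the disc $|y-z|<r'$ we use
\[
\omega(y,z)=\partial h(z)+\bar\partial h(z)\,\frac{\overline{y-z}}{y-z}+O(r^{-3}|y-z|).
\]
The middle term integrates to zero, and the last one contributes $O(r^{-2})$. The first gives $\partial h(z)\log(1+Nr'^2)$, and $\log(1+Nr'^2)=L+O(\ell(z))$. It remains to use \eqref{hbounds}.
\end{proof}

Define
\[
Y=\exp\sum_i\Bigl(\min(s_i^2,1)+\frac{r^4|\omega_i|^2t_i}{L}\Bigr),\qquad\Theta=\prod_i\max(1,s_i).
\]
The summand in the exponent is a bounded function of $\lambda_i$. By \eqref{omegabound}, its integral against $\rho$ is at most
\[
C+\frac CL\int_0^\infty\min\Bigl(1,\frac{Nr^2}\tau\Bigr)\frac{d\tau}{1+\tau}\le C .
\]
Hence \eqref{prod} gives
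\begin{equation}\label{tame}
\E\,Y^p\Theta^\alpha\le C_{p,\alpha},\qquad 0\le p<\infty,\quad0\le\alpha<1 .
\end{equation}
Let $\widehat Q=b^*Mb-A$. When we differentiate $A$ or $\widehat Q$, the index set $\{i:s_i\le1\}$ is kept fixed.

\begin{lemma}\label{key}
Let $R$ be either $\partial_\omega P-mP$ or $\partial_\omega\widehat Q-m\widehat Q$. Then, for $z\in B$,
\begin{equation}\label{Rcond}
\|R\|_{12,\lambda}\le Cr^{-2}\sqrt L\;\Pi^{1/2}Y^C
\end{equation}
and
\begin{equation}\label{Rnorm}
\bigl\|R/\sqrt K\bigr\|_3\le Cr^{-2}\sqrt L .
\end{equation}
\end{lemma}

\begin{proof}
Replace each $a_i$ by $a_i(\theta)=a_ie^{\theta\omega_i}$. Then $P(\theta)$ and $\widehat Q(\theta)$ are entire in $\theta$, and $R$ is the derivative at $0$ of $e^{-\theta m}P(\theta)$ or of $e^{-\theta m}\widehat Q(\theta)$. We estimate these functions on the circle $|\theta|=cr^2L^{-1/2}$, where $c$ is so small that all $|\theta\omega_i|\le1/10$.

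We first show that
\begin{equation}\label{PQK}
\|P(\theta)\|_{12,\lambda}^2+\|\widehat Q(\theta)\|_{12,\lambda}^2\le C\|K(\theta)\|_{6,\lambda}.
\end{equation}
In this paragraph all quantities are evaluated at $\theta$. Given $\lambda,\Gamma,b$, the variable $P$ is centered Gaussian with variance $K$, which proves the bound for $P$. Next, $Q=\sum_ia_i(\bar b_i\xi_i-1)$ is a sum of martingale differences, taken in decreasing order of $i$. Burkholder's inequality gives
\[
\|Q\|_{12,\lambda}^2\le C\sum_is_i\|K_{i+1}\|_{6,\lambda}\le C\|K\|_{6,\lambda}.
\]
The last step telescopes, because \eqref{Kprod} implies $\|K_i\|_{6,\lambda}\ge(1+s_i)\|K_{i+1}\|_{6,\lambda}$. Finally, $\widehat Q-Q$ is a sum of terms $a_i$ for which $(1+s_i)^{1/2}\ge\max(|a_i|,1.3)$. A sum of numbers not less than $1.3$ is at most a constant times their product. So $|\widehat Q-Q|^2\le C\prod(1+s_i)\le C\|K\|_{6,\lambda}$, and \eqref{PQK} follows.

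For a standard complex Gaussian $\zeta$ and $s\ge0$ we have $\|1+s|\zeta|^2\|_6\le(1+s)e^{C\min(s^2,1)}$. Also
\[
1+s_i(\theta)=(1+s_i)\bigl(1+t_i(e^{2\re\theta\omega_i}-1)\bigr)\le(1+s_i)\exp\bigl(2t_i\re\theta\omega_i+Ct_i|\theta\omega_i|^2\bigr).
\]
By \eqref{Kprod} we obtain $|e^{-\theta m}|^2\|K(\theta)\|_{6,\lambda}\le\Pi\,Y^C$. Together with \eqref{PQK} and Cauchy's formula this proves \eqref{Rcond}.

The expectation $\E(1+s|\zeta|^2)^{-2}$ is at most $(1+s)^{-2}e^{Cs^2}$ for $s\le1$, and at most $1/s$ for $s>1$. Hence
\[
\|K^{-1/2}\|_{4,\lambda}\le\Pi^{-1/2}Y^C\Theta^{1/4}.
\]
By H\"older's inequality, $\E_\lambda|R/\sqrt K|^3\le C(r^{-2}\sqrt L)^3Y^C\Theta^{3/4}$. Now \eqref{Rnorm} follows from \eqref{tame}.
\end{proof}

\section{Proof of Theorems \ref{th1} and \ref{th2}}

Conjugate $X_N$ by $U\oplus I$, where $U$ is the unitary in \eqref{schur}. The entries outside the $n\times n$ corner remain independent Gaussians, independent of $(T,U)$. The characteristic polynomials of $X_{n-1},X_n,\dots,X_N$ are functions of $\lambda$, $\Gamma$, $U^*e_n$ and these entries, and they are polynomials in $\lambda$. We write $\delta_n$ for the derivative $\delta$ in these coordinates.

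Let $f$ and $f'$ be two test functions, and let $h$ be constructed from $f$. Green's formula gives $D_j(f'_N)=\frac1{2\pi}\int\Delta f'_N\log|F_j|\,dz$. Accordingly, for $j\ge n$ we define
\begin{equation}\label{deltaD}
\delta_nD_j(f'_N)=\frac1{2\pi}\re\int\Delta f'_N(z)\,\frac{\delta_nF_j(z)}{F_j(z)}\,dz .
\end{equation}
Put
\[
\kappa(f,f')=\frac L{8\pi}\int_\D(1-|z|^2)\,\Delta f_N\,\Delta f'_N\,dz .
\]

\begin{proposition}\label{response}
We have
\begin{align}
\E\bigl|\delta_nD_n(f'_N)-\kappa(f,f')\bigr|&\le Cr^{-2}\sqrt L,\label{respdown}\\
\E\bigl|\delta_nD_{n+j}(f'_N)+\kappa(f,f')\bigr|&\le Cr^{-2}\sqrt L,\qquad1\le j\le N-n .\label{respup}
\end{align}
\end{proposition}

\begin{proof}
Since $h(\lambda_i)=h(z)+\omega_i(\lambda_i-z)$, on holomorphic functions of $a_1,\dots,a_n$ we have
\begin{equation}\label{split}
\delta_n=-h(z)\,\partial_z-\partial_\omega .
\end{equation}
The first term is negligible. Indeed, $\partial_zF_j/F_j=2\partial_z\log|F_j|$, and $|\log|F_j||\le|F_j|+|G_j|$. Integrating by parts and using \eqref{moments}, we get
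\begin{equation}\label{transl}
\E\Bigl|\int\Delta f'_N\,h\,\frac{\partial_zF_j}{F_j}\,dz\Bigr|\le Cr^{-4}\int_B\E\bigl|\log|F_j|\bigr|\,dz\le Cr^{-2}.
\end{equation}

\emph{Proof of \eqref{respdown}.} By \eqref{down} and \eqref{split},
\[
\frac{\delta_nF_n}{F_n}=-h\,\frac{\partial_zF_n}{F_n}+\frac{\partial_\omega(g^*Mg)}{g^*Mg}.
\]
We use Lemma \ref{key} with $b=g$. Since $g^*Mg=\widehat Q+A$,
\begin{equation}\label{downsplit}
\frac{\partial_\omega(g^*Mg)}{g^*Mg}
=m\Bigl(1-\frac A{\sqrt N}\,\frac N{|g|^2}\,F_n\Bigr)+\frac{\partial_\omega A}{\sqrt N}\,\frac N{|g|^2}\,F_n+\frac R{g^*Mg}.
\end{equation}
The middle term is $O(r^{-2})$ in $L^1$, by \eqref{Abound}, \eqref{moments} and \eqref{omegabound}.

For the last term, let $\beta$ be the last column of $X_n$ without its diagonal entry. The vector $(X_n-z)^{-1}e_n$ equals $G_n(z)$ times $(-(X_{n-1}-z)^{-1}\beta,\,1)$. Hence
\[
\frac{|Mg|}{|g^*Mg|}=\frac{\sqrt{K'}}{|g|},\qquad K'=1+|(X_{n-1}-z)^{-1}\beta|^2 .
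\]
The variable $K'$ has the law of $K$ with $n-1$ in place of $n$. So \eqref{moments} and H\"older's inequality give
\[
\Bigl\|\frac{\sqrt K}{g^*Mg}\Bigr\|_{3/2}\le\Bigl\|\frac{\sqrt{K'}}{|g|}\Bigr\|_{3/2}+\Bigl\|\frac{\sqrt NF_n}{|g|^2}\Bigr\|_{3/2}\le C .
\]
With \eqref{Rnorm}, this shows that the last term of \eqref{downsplit} is $O(r^{-2}\sqrt L)$ in $L^1$.

To the first term we apply Lemma \ref{mean}, \eqref{down}, \eqref{Abound} and \eqref{moments}. Altogether,
\[
\E\Bigl|\frac{\partial_\omega(g^*Mg)}{g^*Mg}-\frac L4\Delta f_N\,\mathbf 1_\D\,(1+\bar zF_n)\Bigr|\le Cr^{-2}\bigl(\sqrt L+\ell(z)\bigr).
\]
Integrate this against $\Delta f'_N/(2\pi)$. By \eqref{weak}, replacing $F_n$ by $-z$ in the resulting integral costs $O(Lr^{-4}\cdot r^2L^{-1/2})$ in $L^1$. This proves \eqref{respdown}.

\emph{Proof of \eqref{respup}.} The Schur complement of $X_n-z$ in $X_{n+j}-z$ is the $j\times j$ matrix
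\[
S=-z+\mathbf P/\sqrt N,\qquad\mathbf P_{\mu\nu}=d_{\mu\nu}-c_\mu^tMb_\nu,
\]
where $b_\nu,c_\mu,d_{\mu\nu}$ are independent and standard. We have $\det S=F_{n+1}\cdots F_{n+j}$. Let $\mathbf R=\partial_\omega\mathbf P-m\mathbf P$. Applying \eqref{split} to $\mathbf P$, we find
\begin{equation}\label{upsplit}
\frac{\delta_n\det S}{\det S}=-h\,\frac{\partial_z\det S}{\det S}-h\tr S^{-1}-m\bigl(j+z\tr S^{-1}\bigr)-\tr\mathbf R(\mathbf P-\sqrt Nz)^{-1}.
\end{equation}
We claim that
\begin{equation}\label{trR}
\E\bigl|\tr\mathbf R(\mathbf P-\sqrt Nz)^{-1}\bigr|\le Cr^{-2}\sqrt L .
\end{equation}

Let $v$ be the $\mu$th column of the adjugate of $\mathbf P-\sqrt Nz$. It does not depend on $c_\mu,d_{\mu1},\dots,d_{\mu j}$. The $\mu$th term of the trace equals
\[
\frac{(\mathbf Rv)_\mu}{(\mathbf Pv)_\mu-\sqrt Nzv_\mu}.
\]
Condition on everything except $c_\mu,d_{\mu1},\dots,d_{\mu j}$. Then $(\mathbf Rv)_\mu$ and $(\mathbf Pv)_\mu$ are centered complex Gaussians. The second has variance $v^*\mathbf Kv\ge|v|^2/\tr\mathbf K^{-1}$, where
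\[
\mathbf K=I+(M\mathbf b)^*M\mathbf b,\qquad\mathbf b=(b_1,\dots,b_j).
\]
For a standard complex Gaussian $\zeta$ we have $\sup_{y\in\C}\|(\zeta-y)^{-1}\|_{3/2}<\infty$. By H\"older's inequality, the conditional mean modulus of our ratio is at most $C$ times the ratio of the two standard deviations. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{CS}
\E_\lambda\bigl|\tr\mathbf R(\mathbf P-\sqrt Nz)^{-1}\bigr|\le C\Bigl(\sum_{\mu,\nu}\E_\lambda|\mathbf R_{\mu\nu}|^2\Bigr)^{1/2}\bigl(\E_\lambda\tr\mathbf K^{-1}\bigr)^{1/2}.
\end{equation}

Back substitution gives the matrix form of \eqref{Kprod}:
\[
\mathbf K_i=\mathbf K_{i+1}^{1/2}(I+s_i\zeta_i\zeta_i^*)\mathbf K_{i+1}^{1/2},\qquad\mathbf K_{n+1}=I,\quad\mathbf K_1=\mathbf K,
\]
with independent standard $\zeta_i\in\C^j$. By unitary invariance $\E(I+s\zeta\zeta^*)^{-1}=\gamma(s)I$ for a scalar $\gamma(s)$, and $\gamma(s)\le\min(1,1-s+Cs^2)$. Therefore
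\[
\E_\lambda\tr\mathbf K^{-1}=j\prod_i\gamma(s_i)\le j\,\Pi^{-1}Y^C\Theta .
\]
By \eqref{Rcond}, the right-hand side of \eqref{CS} is at most $Cr^{-2}\sqrt L\,Y^C\Theta^{1/2}$. Thus \eqref{trR} follows from \eqref{tame}.

The diagonal entries of $S^{-1}$ are diagonal entries of $(X_{n+j}-z)^{-1}$. Each of them, as a function of $z$, has the law of $G_{n+j}$, so Lemma \ref{lln} applies to it. Integrate \eqref{upsplit} against $\Delta f'_N/(2\pi)$. The first two terms give $O(r^{-2})$ in $L^1$, by \eqref{transl} and \eqref{moments}. In the third term we use Lemma \ref{mean} and then replace $\tr S^{-1}$ by $-j\bar z$, using \eqref{weak}. We obtain
\[
\E\Bigl|\sum_{i=1}^j\delta_nD_{n+i}(f'_N)+j\,\kappa(f,f')\Bigr|\le Cr^{-2}\sqrt L .
\]
Subtracting the same relation for $j-1$ gives \eqref{respup}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $f,f^1,\dots,f^{N-n}$ be test functions. Let $\psi$ be a real $C^1$ function with bounded gradient, and let $\psi_0$ be its derivative in the first argument. Put
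\[
\mathbf D=\bigl(D_n(f_N),D_{n+1}(f^1_N),\dots,D_N(f^{N-n}_N)\bigr),\qquad\Phi=\psi(\mathbf D).
\]

We first check that \eqref{wardeq} holds for this $\Phi$, both in the Schur coordinates of $X_n$ and in those of $X_{n-1}$, with $\delta\Phi$ given by the chain rule and \eqref{deltaD}. In Green's formula replace the logarithm $\log|p|$ of each characteristic polynomial $p$ by $\frac12\log(|p|^2+\eta)$. Lemma \ref{ward} applies to the resulting function. The derivative of the regularized logarithm is bounded by $|\delta p/p|$. For fixed $N$ we have $\int_B\E|\delta p/p|\,dz<\infty$. Indeed, $\delta p/p$ consists of the terms bounded in $L^1$ in \eqref{downsplit} and \eqref{upsplit}, and of finitely many simple fractions in $z$ with bounded numerators. So we may let $\eta\to0$ by dominated convergence.

Both identities use the same $h$, constructed from $f$. We subtract them and apply Proposition \ref{response}. Up to $O(r^{-2}\sqrt L)$ in $L^1$, the derivatives $\delta_n$ and $\delta_{n-1}$ of the first coordinate of $\mathbf D$ are $\kappa(f,f)$ and $-\kappa(f,f)$. For the coordinate $D_{n+j}(f_N^j)$, $j\ge1$, both derivatives are $-\kappa(f,f^j)$, and they cancel. Since $\kappa(f,f)/N=\sigma_N^2(f)$, we obtain
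\begin{equation}\label{stein}
\Bigl|\Cov\bigl(D_n(f_N),\Phi\bigr)-\sigma_N^2(f)\,\E\,\psi_0(\mathbf D)\Bigr|
\le C\frac{\sqrt L}{Nr^2}\sup|\nabla\psi|+C\Bigl(\frac{\Var\Phi}{Nr^2}\Bigr)^{1/2}.
\end{equation}

Take $\Phi=D_n(f_N)$. Then \eqref{stein} first shows that $\Var D_n(f_N)\le CL/(Nr^2)$. Substituting this back into \eqref{stein} gives a).

By the formula for $\rho$, the mean of $D_n(f_N)$ equals $\E f_N(\sqrt{\tau/N}e^{i\theta})$, where $\tau$ has the Gamma distribution with parameter $n$ and $\theta$ is independent and uniform. Since $\tau/N$ has mean $1+O(1/N)$ and variance $O(1/N)$, in the global regime
\begin{equation}\label{meanD}
\E D_n(f_N)=\frac1{2\pi}\int_0^{2\pi}f_N(e^{i\theta})\,d\theta+O(1/N).
\end{equation}
In the local regime the integral vanishes and the mean is exponentially small, so \eqref{meanD} holds as well. It is therefore enough to prove b) and c) with the exact centering.

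Let $f$ be nondegenerate and let $V=(D_n(f_N)-\E D_n(f_N))/\sigma_N(f)$. For a bounded $C^1$ function $\psi$ of one variable, \eqref{stein} becomes
\[
\bigl|\E V\psi(V)-\E\psi'(V)\bigr|\le CL^{-1/2}\bigl(\sup|\psi|+\sup|\psi'|\bigr).
\]
For a continuous test function bounded by $1$, the solution of Stein's equation and its derivative are bounded by an absolute constant \cite[Chapter 2]{CGS}. This proves b).

For c), let $V$ correspond to the smallest index $n=N-k+1$, and let $\mathbf V$ be the vector of the other normalized variables. Put $\phi(t,\mathbf t)=\E e^{itV+i\mathbf t\cdot\mathbf V}$. Applied to real and imaginary parts, \eqref{stein} gives
\[
\partial_t\phi(t,\mathbf t)=-t\,\phi(t,\mathbf t)+O(L^{-1/2})
\]
uniformly on compact sets. Hence $\phi(t,\mathbf t)=e^{-t^2/2}\phi(0,\mathbf t)+o(1)$, and c) follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
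Given $\varphi$, choose a real $f\in C_c^\infty(\C)$ which equals $\int\varphi(z)\log|x-z|\,dz$ for $|x|\le2$. By \eqref{edge}, with probability tending to $1$ all the eigenvalues involved lie in this disc, and then $\int\varphi w_n\,dz=D_n(f)$. The mean of $f$ over the unit circle is $\int\varphi\log^+|z|\,dz$. Since $\Delta f=2\pi\varphi$ on $\D$, in the global regime
\[
\sigma_N^2(f)=\frac{\log N}N\cdot\frac\pi2\int_\D(1-|z|^2)\varphi^2\,dz .
\]
If $\varphi$ vanishes on $\D$, the normalized variable tends to zero by Theorem \ref{th2}\,a) and \eqref{meanD}. The remaining variables are covered by Theorem \ref{th2}\,c). This gives joint convergence for one arbitrary test function on each level. The general case follows by linearity and the Cram\'er--Wold device.
\end{proof}

\section{Connection with the circular law}

For a symmetric matrix, the ratio $G_n$ of consecutive characteristic polynomials is the Cauchy transform of Kerov's transition measure of the diagram. This correspondence passes to the limit and takes the Vershik--Kerov--Logan--Shepp curve to the semicircle law (see \cite{Buf}, \cite{Sod}).

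In the plane, \eqref{weak} shows that $G_N$ converges weakly on $\D$ to
\[
-\bar z=\frac1\pi\int_\D\frac{dy}{y-z},
\]
which is the Cauchy transform of the circular law. In this sense the circular law is the limiting transition measure. The relation $|G_N|=e^{-w_N}$, however, does not pass to the limit, because the limit of $w_N$ vanishes on $\D$. Neither does the relation $F_NG_N=1$, because $F_N$ converges weakly to $-z$. The defect in the latter relation is
\[
1-(\lim F_N)(\lim G_N)=1-|z|^2 .
\]
This is the factor produced by \eqref{downsplit} and \eqref{upsplit}, and, up to the constant $\pi/2$, it is the intensity of the noise in Theorem \ref{th1}.

\end{document}
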